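\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{For a Given Hurst Exponent, Fractional Gaussian Noise Maximises the Worst-Case Entropy Rate over Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which long range dependent process has the largest differential entropy rate? At a single time scale the Hurst exponent does not select one. We ask instead how much entropy a process can retain over all levels of aggregation.

Consider any stationary process whose sums of $m$ terms have variance $m^{2H+o(1)}$, with $0<H<1$. We show that the lower limit of the entropy rates of its standardised block sums is at most the entropy rate of Fractional Gaussian Noise (FGN). If the variance is of exact order $m^{2H}$ and these rates are eventually at least that of FGN, then the block sums converge in distribution to FGN. For Gaussian ARFIMA(0,d,0) with $d\neq0$, the rates decrease strictly to that of FGN, with a gap of order $m^{-2H}$. In particular ARFIMA has the larger entropy rate at equal variance, as Feutrill and Roughan observed numerically. Finally, for $H<1/2$, FGN minimises the mutual information between present and past among all $H$-self-similar noises with finite marginal entropy, with no moment assumption. This last statement is false for $H>1/2$.
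\end{abstract}

\section{Introduction}

Maximum entropy explains the place of several standard models. The normal law maximises entropy for a given variance, and Gaussian autoregressions maximise the entropy rate for given initial covariances \citep{choi1984}. Long range dependent (LRD) data are usually summarised by one number, the Hurst exponent $H$, and modelled by Fractional Gaussian Noise (FGN) or by ARFIMA(0,d,0) with $d=H-1/2$. One would like a principle of the same kind for these models.

\citet{feutrill2021} compared their entropy rates at equal variance. In their plots ARFIMA lies above FGN, by a wide margin when $H$ is small, and they suggested that ARFIMA may be the maximum entropy model under LRD constraints. The exponent alone cannot be such a constraint. White noise plus a small multiple of FGN has any prescribed exponent $H>1/2$, and an entropy rate as close as we like to that of white noise. However, the advantage of this process disappears when it is aggregated. This suggests the question of the present paper: \emph{given only its Hurst exponent, how much entropy can a process retain across all time scales?}

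Earlier work treats the ingredients separately. \citet{gefferth2003} and \citet{veitch2013} studied the effect of aggregation on covariances, including the approach of ARFIMA to FGN. \citet{malyarenko2023} studied the entropy of FGN as a function of $H$. Prediction from a finite past for the two models is analysed by \citet{inoue2008}, \citet{chigansky2025} and \citet{cai2026}. Entropies of aggregated series are a common diagnostic \citep{costa2002}, and \citet{faes2019} compute the related information storage across scales for Gaussian fractional models. For independent summands, the entropy of standardised sums increases to that of the normal law \citep{barron1986,artstein2004}. We know of no earlier extremal theorem across scales for a given Hurst exponent, and no proof of the ordering of ARFIMA and FGN.

Let $h_m$ be the entropy rate of the standardised sums over blocks of length $m$, and $h^*$ that of unit variance FGN. In Section~\ref{sec:max} we prove that every finite variance stationary process with Hurst exponent $H\in(0,1)$ satisfies
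\[
\liminf_{m\to\infty}h_m\le h^*.
\]
FGN has $h_m=h^*$ for all $m$, so it solves the problem. The bound is immediate if the aggregated covariances are assumed to converge, but we assume nothing of this kind, and there are processes that exceed $h^*$ by a fixed amount at every dyadic scale. Convergence is instead a consequence. If the variance of the sums is of exact order $m^{2H}$ and $h_m\ge h^*$ for all large $m$, then the aggregated processes converge to FGN, with no mixing or linearity assumption.

Section~\ref{sec:arfima} places Gaussian ARFIMA(0,d,0) in this picture. For $d\ne0$ its rates satisfy $h_1>h_2>\dots>h^*$ and $h_m-h^*\sim C_Hm^{-2H}$. The advantage observed by Feutrill and Roughan is therefore real at every scale, and it wears off most slowly when $H$ is small.

Section~\ref{sec:neg} gives a stronger principle for $H<1/2$, in which entropies replace variances. It rests on the Brascamp--Lieb inequality and has no counterpart for $H>1/2$.

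\section{Background}

\subsection{Aggregation and the Hurst exponent}

Processes are real valued, strictly stationary and indexed by $\mathbb Z$. Until Section~\ref{sec:neg} they have mean zero and finite variance. We write $S_m=X_1+\dots+X_m$, $V(m)=\operatorname{Var}(S_m)$ and $\av g=\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$. Spectral densities are taken with respect to $d\lambda/2\pi$. Constants $C$ may change from line to line. If $\mu$ is the spectral measure, then
\[
V(k)=\int F_k\,d\mu,\qquad F_k(\lambda)=\frac{\sin^2(k\lambda/2)}{\sin^2(\lambda/2)},
\]
and the autocovariances are recovered from the second differences of $V$.

\begin{definition}
The process $X$ has Hurst exponent $H\in(0,1)$ if $\log V(m)/\log m\to2H$. Its aggregate at scale $m$ is the unit variance process
\[
X^{(m)}_j=V(m)^{-1/2}\big(X_{(j-1)m+1}+\dots+X_{jm}\big).
\]
\end{definition}

\noindent Here $V(m)>0$, since otherwise $V$ would vanish at all multiples of $m$.

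FGN is the Gaussian process $G$ with $V(m)=m^{2H}$, so every $G^{(m)}$ has the law of $G$. Its spectral density is \citep{beran1994}
\begin{equation}\label{eq:fgn}
f^*(\lambda)=4\sin(\pi H)\Gamma(2H+1)\sin^2(\lambda/2)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-2H}.
\end{equation}

\subsection{Entropy rate}

\begin{definition}
The differential entropy rate of $X$ is
\[
h(X)=\lim_{n\to\infty}\tfrac1n h(X_1,\dots,X_n)=\inf_n\tfrac1n h(X_1,\dots,X_n),
\]
where a vector with no density has entropy $-\infty$. We put $h_m=h(X^{(m)})$ and $h^*=h(G)$.
\end{definition}

Let $f$ be the density of the absolutely continuous part of the spectral measure. Kolmogorov's formula and the maximum entropy property of normal vectors \citep{cover2006} give
\begin{equation}\label{eq:kolm}
h(X)\le\tfrac12\log(2\pi e)+\tfrac12\av{\log f},
\end{equation}
with equality for Gaussian processes. The next lemma converts near equality into convergence in distribution, by which we always mean convergence of finite dimensional distributions.

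\begin{lemma}\label{lem:clt}
Suppose the autocovariances of a sequence of processes $Y^j$ converge to those of $G$. Then $\limsup_j h(Y^j)\le h^*$. If also $\liminf_j h(Y^j)\ge h^*$, then $Y^j\to G$ in distribution.
\end{lemma}

\begin{proof}
For each $n$, the normal bound gives $\limsup_j h(Y^j)\le h(G_1,\dots,G_n)/n$. Letting $n\to\infty$ proves the first claim.

Let $L$ be the lag operator and $\phi_p(L)$ the order $p$ prediction error filter of $G$. Its error variance $\sigma_p^2$ decreases to $\sigma^2$, where $h^*=\frac12\log(2\pi e\sigma^2)$. Put $E^j=\phi_p(L)Y^j$. Then $\operatorname{Var}E^j_t\to\sigma_p^2$, and
\[
h(E^j_1,\dots,E^j_n)\ge h(Y^j_1,\dots,Y^j_n\mid Y^j_{1-p},\dots,Y^j_0)\ge n\,h(Y^j).
\]
So $n$ consecutive values of $E^j$ have relative entropy at most $n\log(\sigma_p/\sigma)+o(1)$ from $N(0,\sigma_p^2I_n)$ as $j\to\infty$.

Fix a finite linear combination $\ell$ of coordinates, and $\eta>0$. As $G$ is purely nondeterministic, $\ell(G)$ is within $\eta$ in $L^2$ of a combination $\ell'$ of some $n$ consecutive innovations of $G$. These innovations are the $L^2$ limits of $\phi_p(L)G_t$. Take $p$ large and then $j$ large. Convergence of covariances puts $\ell(Y^j)$ within $3\eta$ of $\ell'(E^j)$ in $L^2$. By Pinsker's inequality, $\ell'(E^j)$ is within $\eta$ in total variation of a centred normal law, whose standard deviation is within $2\eta$ of that of $\ell(G)$. Hence $\ell(Y^j)\to\ell(G)$ in distribution, and the Cram\'er--Wold device completes the proof.
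\end{proof}

\section{Maximum entropy rate across scales}\label{sec:max}

We bound $h_m$ by the cross entropy with FGN, as in the proof of Burg's theorem by \citet{choi1984}. Here no constraint fixes the cross entropy at a given scale. We show that, after weighting by the variance, its excess over $h^*$ is a combination of differences between scales, which cancel on averaging.

\subsection{An identity linking the scales}

\begin{lemma}\label{lem:weights}
There are real numbers $w_k$, depending only on $H$, such that
\begin{equation}\label{eq:expand}
\frac1{f^*(\lambda)}=\sum_{k\ge1}w_k\,k^{-2H}F_k(\lambda),\qquad 0<|\lambda|\le\pi.
\end{equation}
They satisfy $\sum_kw_k=1$ and $k^2w_k\to(2H+1)\cot(\pi H)/\pi$.
\end{lemma}

\begin{proof}
Put $\psi=\sin^2(\lambda/2)/f^*$, $\alpha=1+2H$ and $\kappa^{-1}=4\sin(\pi H)\Gamma(2H+1)$. By (\ref{eq:fgn}), $\psi$ is even and smooth on the circle away from $0$. Near $0$ it equals $\kappa|\lambda|^\alpha/(1+|\lambda|^\alpha R(\lambda))$, with $R$ smooth and positive. Thus $\psi_1=\psi-\kappa|2\sin(\lambda/2)|^\alpha$ satisfies
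\[
|\psi_1^{(j)}(\lambda)|\le C_j|\lambda|^{\alpha'-j}\quad(j\ge0),\qquad \alpha'=\min(2\alpha,\alpha+2)>\alpha.
\]
Cut off smoothly at $|\lambda|=1/k$ and integrate the outer part by parts more than $\alpha'+1$ times. This gives $\hat\psi_1(k)=O(k^{-1-\alpha'})$. For $k\ge2$, the $k$th Fourier coefficient of $|2\sin(\lambda/2)|^\alpha$ is
\[
-\frac{\Gamma(\alpha+1)\sin(\pi\alpha/2)}{\pi}\,\frac{\Gamma(k-\alpha/2)}{\Gamma(k+1+\alpha/2)}.
\]
Hence $w_k=-4k^{2H}\hat\psi(k)$ has the stated asymptotics. Since $\psi(0)=0$, we have $\psi(\lambda)=-4\sum_{k\ge1}\hat\psi(k)\sin^2(k\lambda/2)$, which is (\ref{eq:expand}). Integrating it against $f^*$ gives $\sum_kw_k=1$.
\end{proof}

Now let $X$ have Hurst exponent $H$. Let $\mu_m$ be the spectral measure of $X^{(m)}$, and $f_m$ the density of its absolutely continuous part. There is no atom at $0$, because $V(km)=o(k^2)$. Also $V(j)\le Cj^{3H}$ and $H<1$, so (\ref{eq:expand}) can be integrated term by term:
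\begin{equation}\label{eq:B}
B_m:=\int\frac{d\mu_m}{f^*}-1=\sum_{k\ge1}w_k\frac{V(km)}{k^{2H}V(m)}-1.
\end{equation}
The Itakura--Saito divergence $\Delta_m=B_m-\av{\log(f_m/f^*)}$ satisfies
\[
\Delta_m\ge\av{f_m/f^*-1-\log(f_m/f^*)}\ge0,
\]
and (\ref{eq:kolm}) gives
\begin{equation}\label{eq:key}
2(h_m-h^*)\le B_m-\Delta_m.
\end{equation}
If $\Delta_m\to0$ along a sequence of scales, then $f_m\to f^*$ in measure. Both spectral measures have mass one, so Scheff\'e's argument gives convergence in total variation. The autocovariances of $X^{(m)}$ then converge to those of $G$ along that sequence.

\begin{lemma}\label{lem:link}
Let $u(x)=e^{-2Hx}V(\lfloor e^x\rfloor)$ for $x\ge0$. Then, with $m=\lfloor e^x\rfloor$,
\begin{equation}\label{eq:link}
u(x)B_m=\sum_{k\ge1}w_k\big(u(x+\log k)-u(x)\big)+O(e^{-Hx/2}).
\end{equation}
\end{lemma}

\begin{proof}
Stationarity and the triangle inequality give
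\begin{equation}\label{eq:tri}
\big|\sqrt{V(i)}-\sqrt{V(j)}\big|\le\sqrt{V(|i-j|)}.
\end{equation}
Put $t=e^x$. Since $0\le\lfloor kt\rfloor-km<k$ and $V(j)\le Cj^{3H}$, we get
\[
|V(\lfloor kt\rfloor)-V(km)|\le Ck^{3H}t^{3H/2}.
\]
Multiply (\ref{eq:B}) by $u(x)$ and replace $V(km)$ by $V(\lfloor kt\rfloor)$. The error is at most $Ct^{-H/2}\sum_k|w_k|k^H$, and this series converges.
\end{proof}

\subsection{The maximum and its maximisers}

\begin{theorem}\label{thm:max}
Every finite variance stationary process with Hurst exponent $H\in(0,1)$ satisfies $\liminf_m h_m\le h^*$. If equality holds, then $X^{(m)}\to G$ in distribution along a subsequence.
\end{theorem}

\begin{proof}
We show that $\liminf_mB_m\le0$. Suppose not. Since $u(x)=e^{o(x)}$, Lemma~\ref{lem:link} gives $\eta>0$ and $x_0$ such that
\begin{equation}\label{eq:contra}
\eta\,u(x)\le\sum_kw_k\big(u(x+\log k)-u(x)\big),\qquad x\ge x_0.
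\end{equation}
Choose $s\in(0,1/2)$ with $\sum_k|w_k|(k^s-1)\le\eta/2$. For $\xi>x_0$, put $\chi(x)=e^{-s|x-\xi|}$ and $J(\xi)=\int_{x_0}^\infty\chi u\,dx<\infty$. We have
\[
|\chi(x-\log k)-\chi(x)|\le(k^s-1)\chi(x),\qquad \chi(x)u(x)\le Ce^{-s\xi}e^{2sx}.
\]
A change of variable therefore gives
\begin{align*}
\Big|\int_{x_0}^\infty\chi(x)u(x+\log k)\,dx-J(\xi)\Big|
&\le(k^s-1)J(\xi)+\int_{x_0}^{x_0+\log k}\chi u\,dx\\
&\le(k^s-1)J(\xi)+Ck^{2s}e^{-s\xi}.
\end{align*}
Integrating (\ref{eq:contra}) against $\chi$ yields $\eta J(\xi)\le\frac\eta2J(\xi)+Ce^{-s\xi}$, with $C$ independent of $\xi$. But $J(\xi)\ge e^{-s}\int_\xi^{\xi+1}u\,dx=e^{o(\xi)}$, a contradiction.

Take a subsequence along which $\limsup B_m\le0$. By (\ref{eq:key}), $\limsup h_m\le h^*$ along it. If $\liminf_mh_m=h^*$, then (\ref{eq:key}) also forces $\Delta_m\to0$ along it, and Lemma~\ref{lem:clt} applies.
\end{proof}

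When the variance has exact order $m^{2H}$, the total gain over FGN is bounded and we can say more about the maximisers. A set $A\subset\mathbb N$ has logarithmic density one if $\sum_{m\in A,\,m\le M}1/m\sim\log M$.

\begin{theorem}\label{thm:rigid}
Suppose $V(m)/m^{2H}$ is bounded away from $0$ and $\infty$, where $0<H<1$. Put $p_m=V(m)\int_m^{m+1}t^{-1-2H}dt$, which is of order $1/m$.
\begin{itemize}
\item[(i)] The sums $\sum_{m\le M}p_m(h_m-h^*)$ are bounded above.
\item[(ii)] If $\liminf_mh_m=h^*$, then $X^{(m)}\to G$ in distribution along a set of logarithmic density one.
\item[(iii)] If $h_m\ge h^*$ for all $m\ge m_0$, then $\sum_{m\ge m_0}(h_m-h^*)/m<\infty$. Moreover $h_m\to h^*$, and $X^{(m)}\to G$ in distribution along the full sequence.
\end{itemize}
\end{theorem}

\begin{proof}
Integrate (\ref{eq:link}) over $[0,\log(M+1)]$. The integral of $u(x+\log k)-u(x)$ is at most $\log k\,\sup u$ in absolute value. Hence $\sum_{m\le M}p_mB_m$ is bounded, and (\ref{eq:key}) gives (i).

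In (ii) and (iii), $h_m$ is finite from some $m_0$ on, and so
\begin{equation}\label{eq:budget}
\sum_{m=m_0}^Mp_m\big(2(h_m-h^*)+\Delta_m\big)\le C.
\end{equation}
In (ii) this gives $\sum_{m=m_0}^M\Delta_m/m=o(\log M)$. Thus $\Delta_m\to0$ along a set of logarithmic density one, and Lemma~\ref{lem:clt} applies.

In (iii) both terms in (\ref{eq:budget}) are nonnegative. This proves the summability, and shows that $\tau_m=\sum_{j\ge m}\Delta_j/j\to0$. Put $\eta_m=\sqrt{\tau_m}+m^{-1/2}$. Some integer $m'\in[m,(1+\eta_m)m]$ has $\Delta_{m'}\le\tau_m(1+\eta_m)/\eta_m\to0$. Therefore $V(km')/V(m')\to k^{2H}$ for every $k$. By (\ref{eq:tri}), $\sqrt{V(km')}-\sqrt{V(km)}=o(m^H)$, so $V(km)/V(m)\to k^{2H}$ as well. The autocovariances of $X^{(m)}$ thus converge to those of $G$, and Lemma~\ref{lem:clt} gives the remaining claims.
\end{proof}

\subsection{Dyadic scales are not enough}

Aggregation is often studied only at the scales $m=2^j$. Theorem~\ref{thm:max} fails for these, and in particular its lower limit cannot be replaced by an upper limit.

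\begin{theorem}
For each $H\in(0,1)$ other than $1/2$, there is a Gaussian process with $V(m)$ of exact order $m^{2H}$ and $h_{2^j}=h_1>h^*$ for all $j\ge0$.
\end{theorem}

\begin{proof}
Put $W(\theta)=\sum_kw_kk^{-i\theta}$. We claim that $W(\theta)\neq1$ for some $\theta\in(2\pi/\log2)\mathbb Z$. Otherwise the signed measure on $\mathbb R/\mathbb Z$ with masses $w_k$ at $\log_2k$ would be the unit mass at $0$. Then $\sum_jw_{k2^j}=0$ for every odd $k>1$. This is impossible, since by Lemma~\ref{lem:weights} the $w_k$ eventually have one strict sign.

Fix such a $\theta$. Multiply the spectral weight $|\omega|^{-1-2H}$ of fractional Brownian motion by $1+\epsilon\cos(\theta\log|\omega|+\varphi)$, where $0<\epsilon<1$. Let $X$ be the unit increments of the resulting Gaussian process. The factor is invariant under $\omega\mapsto2\omega$, so all the $X^{(2^j)}$ have the same law. The spectral density of $X$ is $f^*(1+\epsilon r)$ with $|r|\le1$, and
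\[
V(k)=k^{2H}\big(1+\epsilon\operatorname{Re}(Ae^{i\varphi}k^{-i\theta})\big),\qquad A=\frac{\Lambda(2H-i\theta)}{\Lambda(2H)}.
\]
Here $\Lambda(z)=\int_0^\infty(1-\cos\omega)\omega^{-1-z}d\omega=\pi/\big(2\Gamma(1+z)\sin(\pi z/2)\big)$, so $0<|A|\le1$. By (\ref{eq:expand}), $\av r=\operatorname{Re}(Ae^{i\varphi}W(\theta))$. Hence
\[
2(h_1-h^*)=\av{\log(1+\epsilon r)}-\log V(1)=\epsilon\operatorname{Re}\big(Ae^{i\varphi}(W(\theta)-1)\big)+O(\epsilon^2),
\]
which is positive for suitable $\varphi$ and small $\epsilon$.
\end{proof}

\section{Entropy rate of aggregated ARFIMA(0,d,0)}\label{sec:arfima}

Let $X=(1-L)^{-d}\varepsilon$, where $\varepsilon$ is standard Gaussian white noise, $0<|d|<1/2$ and $H=d+1/2$. Put $\beta=2\sin(\pi d)/\pi$, which has the sign of $d$. The autocovariance of \citet{hosking1981}, written as a beta integral, is
\begin{equation}\label{eq:gamma}
\gamma(k)=\frac\beta2\int_0^\infty e^{-kt}\big(2\sinh\tfrac t2\big)^{-2d}dt
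\end{equation}
for $k\ge1$, and also for $k=0$ if $d>0$. For $d<0$ we have $\sum_{k\in\mathbb Z}\gamma(k)=0$.

It is known that $V$ is unusually close to a pure power for this model \citep{veitch2013}. We need an exact form of the difference. Define
\[
\omega_m(s)=\big(2m\sinh\tfrac s{2m}\big)^{-1-2H},\qquad\zeta_m(s)=s^{-1-2H}-\omega_m(s).
\]
The function $\zeta_m$ is positive, integrable and strictly decreasing in $m$, and $\zeta_1(s)=O(s^{1-2H})$ at $0$.

\begin{lemma}\label{lem:var}
There is $a=a(d)>0$ such that, for all $m,n\ge1$,
\begin{equation}\label{eq:var}
m^{-2H}V(mn)=a\,n^{2H}+\beta\int_0^\infty(1-e^{-ns})\zeta_m(s)\,ds.
\end{equation}
If $d<0$, this also equals $|\beta|\int_0^\infty(1-e^{-ns})\omega_m(s)\,ds$.
\end{lemma}

\begin{proof}
By the substitution $s=mt$ it suffices to take $m=1$. If $d<0$, then
\[
V(n)=-2\sum_{k\ge1}\min(k,n)\gamma(k)=-\beta\int_0^\infty(1-e^{-nt})\omega_1(t)\,dt.
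\]
This gives both claims, with $a=|\beta|\int_0^\infty(1-e^{-t})t^{-1-2H}dt$.

If $d>0$, use (\ref{eq:gamma}) and
\[
\sum_{i,j=1}^ne^{-|i-j|t}=n\coth\tfrac t2-\frac{2(1-e^{-nt})}{(2\sinh\frac t2)^2}.
\]
The function $\coth\frac t2\,(2\sinh\frac t2)^{-2d}-2t^{-1-2d}$ has integral zero, since it is the derivative of $(t^{-2d}-(2\sinh\frac t2)^{-2d})/d$. Therefore
\[
V(n)=\beta\int_0^\infty\big(nt^{-2H}-(1-e^{-nt})\omega_1(t)\big)dt,
\]
which is (\ref{eq:var}) with $a=\beta\int_0^\infty(t-1+e^{-t})t^{-1-2H}dt$.
\end{proof}

\begin{theorem}\label{thm:arfima}
For Gaussian ARFIMA(0,d,0) with $0<|d|<1/2$, the sequence $h_m$ is strictly decreasing, and $h_m-h^*\sim C_Hm^{-2H}$, where
\[
C_H=\frac\beta{2a}\Big(\Big\langle\frac{1-\cos\lambda}{f^*}\Big\rangle-1\Big)\int_0^\infty\zeta_1(t)\,dt>0.
\]
\end{theorem}

\begin{proof}
Write $y=1-\cos\lambda$ and $v_m=m^{-2H}V(m)$. Monotonicity in $\lambda$ refers to $(0,\pi]$. The variance function $1-e^{-ns}$ belongs to a differenced AR(1) process, with spectral density
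\[
K_s(\lambda)=\frac{y\sinh s}{y+\cosh s-1}.
\]
This is strictly increasing in $\lambda$ and at most $2$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:spec}
v_mf_m=af^*+\beta\int_0^\infty K_s\,\zeta_m(s)\,ds.
\end{equation}

\emph{A single crossing.} We claim that, for some $\lambda_0\in(0,\pi)$,
\begin{equation}\label{eq:cross}
(f_{m+1}-f_m)\big(f_m-f_m(\lambda_0)\big)\ge0,
\end{equation}
and that $f_{m+1}\ne f_m$ on $(0,\pi]$ except at $\lambda_0$.

Let $d>0$. By (\ref{eq:gamma}), $\gamma$ is a mixture of the covariances $e^{-|k|t}$. For each of these, the block sums have covariance $cr^{k-1}$ at lags $k\ge1$, where $c>0$ and $r=e^{-mt}$. Their spectral density is a constant plus $2c(\cos\lambda-r)/(1-2r\cos\lambda+r^2)$, which is decreasing. So every $f_m$ is decreasing. The function $R_m=\int K_s(\zeta_m-\zeta_{m+1})\,ds$ is positive and strictly increasing, and (\ref{eq:spec}) gives
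\[
v_m(f_m-f_{m+1})=\beta\big(R_m-\av{R_m}f_{m+1}\big).
\]
The right side is strictly increasing and has mean zero. This proves the claim for $d>0$.

Let $d<0$. Then $f_m=|\beta|v_m^{-1}\int K_s\omega_m\,ds$ is increasing. Put $D=\omega_{m+1}/v_{m+1}-\omega_m/v_m$. The ratio $\omega_{m+1}/\omega_m$ is strictly increasing in $s$, because $x\coth x$ is increasing. Also $\int(1-e^{-s})D\,ds=0$. So $D$ changes sign once, from negative to positive, at some $s_0$. The ratio $K_s/K_{s_0}$ is strictly increasing in $\lambda$ for $s>s_0$ and strictly decreasing for $s<s_0$. Hence
\[
\frac{f_{m+1}-f_m}{K_{s_0}}=|\beta|\int_0^\infty\frac{K_s}{K_{s_0}}D(s)\,ds
\]
is strictly increasing. As $f_{m+1}-f_m$ has mean zero, the claim follows.

\emph{Monotonicity.} By (\ref{eq:cross}), almost everywhere
\[
\log f_{m+1}-\log f_m<\frac{f_{m+1}-f_m}{f_m}\le\frac{f_{m+1}-f_m}{f_m(\lambda_0)}.
\]
The logarithms are integrable, since in both cases $f_m\ge c_my$ for some $c_m>0$. Integrating gives $h_{m+1}<h_m$.

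\emph{The limit.} Write (\ref{eq:spec}) as $v_mf_m=af^*+\beta m^{-2H}Q_m$, where $Q_m=\int K_{mt}\zeta_1(t)\,dt$. Put $Z=\int\zeta_1\,dt$. Dominated convergence gives $Q_m\to Zy$ pointwise and $\av{Q_m}\to Z$. The range $t\ge1/m$ contributes at most $Zy\coth\frac12$ to $Q_m$. The range $t\le1/m$ contributes at most
\[
Cm^{2H-2}\int_0^1\frac{y\,s^{2-2H}}{y+s^2}\,ds\le C\sqrt y.
\]
Since $f^*\ge c|\lambda|^{1-2H}$, the ratios $Q_m/f^*$ are uniformly bounded. Therefore
\begin{align*}
2(h_m-h^*)&=\Big\langle\log\Big(1+\frac{\beta Q_m}{a\,m^{2H}f^*}\Big)\Big\rangle-\log\Big(1+\frac{\beta\av{Q_m}}{a\,m^{2H}}\Big)\\
&=\big(2C_H+o(1)\big)m^{-2H}.
\end{align*}

It remains to find the sign of $C_H$. The series in (\ref{eq:fgn}) is strictly convex on $(0,2\pi)$ and symmetric about $\pi$, so $y/f^*$ is strictly increasing. The nonconstant function $f^*=\lim f_m$ is decreasing if $d>0$ and increasing if $d<0$. By Chebyshev's integral inequality,
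\[
\av{y/f^*}-1=\av{y/f^*}\av{f^*}-\av{(y/f^*)f^*}
\]
has the sign of $d$. Hence $C_H>0$.
\end{proof}

Taking $m=1$ proves the ordering seen in the plots of \citet{feutrill2021}.

\begin{corollary}
For every $H\in(0,1)$ other than $1/2$, Gaussian ARFIMA(0,d,0) has a strictly larger entropy rate than FGN with the same variance and Hurst exponent.
\end{corollary}

\section{Mutual information for $H<1/2$}\label{sec:neg}

We now drop all moment assumptions and measure the spread of $S_m$ by its entropy, as in the diffusion entropy method of \citet{scafetta2002}.

\begin{definition}
The information storage $I(X)$ is the mutual information between $X_1$ and $(X_t)_{t\le0}$. The total correlation $T_n(X)$ is the relative entropy of $(X_1,\dots,X_n)$ from the product of its marginals.
\end{definition}

By the chain rule, $T_n(X)/n\le I(X)$ and $T_n(X)/n\to I(X)$. If $h(X_1)$ is finite, then $T_n(X)=nh(X_1)-h(X_1,\dots,X_n)$. Let $\Sigma_n$ be the covariance matrix of $(G_1,\dots,G_n)$. Then $T_n(G)=-\frac12\log\det\Sigma_n$, and $I^*:=I(G)=\frac12\log(2\pi e)-h^*$.

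We use two published results. The first holds because, for $H<1/2$, the covariance of fractional Brownian motion is a multiple of the Green function of the symmetric $(1+2H)$-stable process killed on hitting $0$.

\begin{theorem}[\citealp{eisenbaum2003,marcus2006}]\label{thm:M}
For $0<H<1/2$, the inverse of the covariance matrix of fractional Brownian motion at times $1,\dots,n$ has nonpositive off-diagonal entries and nonnegative row sums.
\end{theorem}

The second is the entropy form of the geometric Brascamp--Lieb inequality, with its equality case.

\begin{theorem}[\citealp{ball1989,barthe1998,carlen2009}]\label{thm:BL}
Let finitely many unit vectors $z_e\in\mathbb R^n$ and weights $q_e>0$ satisfy $\sum_eq_ez_ez_e^{\mathsf T}=I_n$. If a random vector $Y$ and all $z_e\cdot Y$ have finite entropy, then
\[
h(Y)\le\sum_eq_e\,h(z_e\cdot Y).
\]
Suppose also that $n\ge2$, and that the $z_e$ are pairwise nonparallel and cannot be split into two nonempty mutually orthogonal families. Then equality holds only if $Y$ is Gaussian with covariance a multiple of $I_n$.
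\end{theorem}

\begin{theorem}\label{thm:neg}
Let $0<H<1/2$ and $n\ge2$. There are weights $q_1,\dots,q_n\ge0$ with sum one, depending only on $H$ and $n$, such that every stationary $X$ with $h(S_1),\dots,h(S_n)$ finite satisfies
\begin{equation}\label{eq:BL}
\frac{T_n(X)}n\ge\frac{T_n(G)}n-\sum_{k=1}^nq_k\big(h(S_k)-h(S_1)-H\log k\big).
\end{equation}
Equality holds if and only if $(X_1,\dots,X_n)$ is Gaussian with covariance a multiple of $\Sigma_n$.
\end{theorem}

\begin{proof}
We may assume $T_n(X)<\infty$. Let $M$ be the inverse matrix in Theorem~\ref{thm:M}. Put $c_{ij}=-M_{ij}$ for $1\le i<j\le n$, and let $c_{0j}$ be the $j$th row sum. All these numbers are nonnegative. For $x\in\mathbb R^n$ put $b_j=x_1+\dots+x_j$, with $b_0=0$. Then
\[
x^{\mathsf T}\Sigma_n^{-1}x=\sum_{i,j=1}^nM_{ij}b_ib_j=\sum_{0\le i<j\le n}c_{ij}(b_j-b_i)^2.
\]
Let $\mathbf 1_{ij}$ be the indicator vector of $\{i+1,\dots,j\}$, and set
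\[
z_{ij}=(j-i)^{-H}\Sigma_n^{1/2}\mathbf 1_{ij},\qquad q_{ij}=c_{ij}(j-i)^{2H}.
\]
The $z_{ij}$ are unit vectors with $\sum q_{ij}z_{ij}z_{ij}^{\mathsf T}=I_n$, and taking traces gives $\sum q_{ij}=n$. Apply Theorem~\ref{thm:BL} to $Y=\Sigma_n^{-1/2}(X_1,\dots,X_n)^{\mathsf T}$. Since $z_{ij}\cdot Y=(j-i)^{-H}(S_j-S_i)$, we obtain
\[
h(X_1,\dots,X_n)+T_n(G)\le\sum_{i<j}q_{ij}\big(h(S_{j-i})-H\log(j-i)\big).
\]
This is (\ref{eq:BL}) with $q_k=n^{-1}\sum_{j-i=k}q_{ij}$.

For the equality case, the pairs with $c_{ij}>0$ form a connected graph on $\{0,\dots,n\}$, because $\Sigma_n^{-1}$ is nonsingular. If two such pairs $\{i,j\}$ and $\{i,l\}$ share a vertex, then the inner product of their vectors is a nonzero multiple of
\[
|j-i|^{2H}+|l-i|^{2H}-|j-l|^{2H},
\]
which is positive as $2H<1$. So there is no orthogonal splitting, and the vectors are clearly pairwise nonparallel. Equality therefore forces the stated Gaussian law. Conversely, for that law $T_n(X)=T_n(G)$ and the sum in (\ref{eq:BL}) vanishes.
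\end{proof}

Call a stationary $X$ an $H$-self-similar noise if $S_k$ has the law of $k^HS_1$ for all $k$. The unit increments of any $H$-self-similar process with stationary increments have this property, including those of fractional stable motions.

\begin{corollary}\label{cor:ss}
Let $0<H<1/2$. Suppose the entropies $h(S_k)$ are finite and $h(S_k)\le h(S_1)+H\log k$ for all $k$, as holds for every $H$-self-similar noise with finite $h(X_1)$. Then $T_n(X)\ge T_n(G)$ for all $n$, and $I(X)\ge I^*$. If $T_n(X)=T_n(G)$ for some $n\ge2$, then $(X_1,\dots,X_n)$ is Gaussian with covariance a multiple of $\Sigma_n$.
\end{corollary}

\begin{proof}
The sum in (\ref{eq:BL}) is nonpositive. This gives the statements about $T_n$, and $n\to\infty$ gives the bound on $I(X)$.
\end{proof}

\begin{remark}
The corollary fails for every $H\in(1/2,1)$. Independent symmetric $(1/H)$-stable variables form an $H$-self-similar noise with $I(X)=0<I^*$.

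Differenced Gaussian white noise satisfies the hypothesis for every $H<1/2$, and has $I(X)=\frac12\log2$. Hence $h^*\ge\frac12\log(\pi e)$ in this range. The divergence as $H\to0$ that \citet{feutrill2021} derive for a low frequency approximation does not occur for FGN itself.
\end{remark}

We finish with two consequences that need only an exponent. The second strengthens the bound of Theorem~\ref{thm:max} from the worst scale to the average scale.

\begin{corollary}\label{cor:avg}
Let $0<H<1/2$.
\begin{itemize}
\item[(i)] Suppose all $h(S_m)$ are finite and $\limsup_mh(S_m)/\log m\le H$. Let $I_m$ be the information storage of the sums over consecutive blocks of length $m$. Then $\limsup_mI_m\ge I^*$.
\item[(ii)] If $X$ has finite variance and Hurst exponent $H$, then
\[
\limsup_{M\to\infty}\frac1{\log M}\sum_{m\le M}\frac{h_m}m\le h^*.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(i) Suppose $I_m\le I^*-2\eta$ for all $m\ge m_0$, where $\eta>0$. Choose $n\ge2$ with $T_n(G)/n\ge I^*-\eta$, and put $g(m)=h(S_m)-H\log m$. Applying (\ref{eq:BL}) to the block sums gives $\sum_kq_k(g(km)-g(m))\ge\eta$. So for each $m\ge m_0$, some $k\in\{2,\dots,n\}$ has $g(km)\ge g(m)+\eta$. Iteration gives scales $m_j\in[2^jm_0,n^jm_0]$ with $g(m_j)\ge g(m_0)+j\eta$. This contradicts $\limsup_mg(m)/\log m\le0$.

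(ii) Now put $g(m)=\frac12\log V(m)-H\log m=o(\log m)$. If $h_m>-\infty$, then the partial sums of $X^{(m)}$ have finite entropy. Apply (\ref{eq:BL}) to $X^{(m)}$, and bound these entropies by their normal values, to get
\begin{equation}\label{eq:avg}
h_m\le\tfrac12\log(2\pi e)-\frac{T_n(G)}n+\sum_{k=1}^nq_k\big(g(km)-g(m)\big).
\end{equation}
This is trivial if $h_m=-\infty$. By (\ref{eq:tri}) and $V(m)\to\infty$, we have $g(m+1)-g(m)\to0$. Setting $g(t)=g(\lfloor t\rfloor)$, it follows for fixed $k$ that
\begin{align*}
\sum_{m\le M}\frac{g(km)-g(m)}m&=\int_1^M\big(g(kt)-g(t)\big)\frac{dt}t+o(\log M)\\
&=\int_M^{kM}g(t)\frac{dt}t+o(\log M)=o(\log M).
\end{align*}
Average (\ref{eq:avg}) with weights $1/m$, let $M\to\infty$, and then let $n\to\infty$.
\end{proof}

\section{Conclusion}

The Hurst exponent becomes an effective maximum entropy constraint once every level of aggregation is counted. Among finite variance processes with a given exponent, FGN has the largest worst-case entropy rate. When the variance has exact order $m^{2H}$, any process that does at least as well at all large scales is attracted to FGN. Gaussian ARFIMA(0,d,0) is such a process, and each increase in the block length removes part of its advantage. For $H<1/2$, FGN is also extremal when no moments are assumed.

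We have not proved the unweighted average bound of Corollary~\ref{cor:avg}(ii) for $H>1/2$. In that range we have Theorem~\ref{thm:max} and the variance-weighted bound of Theorem~\ref{thm:rigid}(i). The weights $w_k$ are then eventually negative, so the Brascamp--Lieb argument does not apply, and the question remains open.

\end{document}
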